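# How Well Can a System Choose Whom to Give Recourse? The Exact Approximation Threshold for Strategic Withholding

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that tells a rejected applicant how to qualify may also be telling others what to fake. Chen, Estornell, Vorobeychik and Liu (2025) model this tension and show that choosing the recipients of recourse is NP-hard. We determine how well the choice can be approximated. Suppose that each recommendation becomes public with probability $p$, and that for each agent at most $\Delta$ recommendations are cheap enough to imitate that the agent would forgo recourse. The utility lost to strategic behavior can then be minimized in polynomial time within the factor $2-(1-p)^\Delta$, for all classifiers and costs. For every fixed $p>0$ and $\Delta\ge1$, any smaller constant is NP-hard to achieve, even with two features, a linear classifier and weighted Euclidean costs. The utility itself admits no multiplicative approximation unless P = NP. We also find the subsidy at which these obstacles disappear, and show that subsidies can otherwise make a rational system withdraw almost all its offers.

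## 1 INTRODUCTION

An applicant who is refused a loan would like to know what to change in order to be approved. Such a recommendation is called *recourse* (Ustun et al., 2019). It serves the lender too, since an applicant who follows it becomes a better borrower. But a recommendation also identifies a profile that the lender accepts. Once the profile circulates, other applicants can report it without earning it.

Chen et al. (2025) observed that a utility-maximizing system may therefore withhold recourse. They show that recourse taken raises the system's utility and manipulation lowers it (their Theorem 1), and that the best set of offers is NP-hard to find (their Theorem 6). On the basis of a submodularity result (their Theorem 7), they propose approximating it by standard methods, but they give no approximation ratio. Their theorems on subsidies keep the revealed set fixed. It thus remained open how close an efficient system can come to its optimum, and what subsidies do once the system responds to them.

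**High-Level Overview of the Model.** A system with a fixed classifier offers recourse to a set $S$ of rejected agents. Each offer, and each already accepted profile, becomes public with probability $p$. A rejected agent then follows its offer, imitates a public profile, or does nothing. The system's utility $U(S)$ is the expected number of true positives minus false positives. Its *loss* $L(S)$ is the shortfall of $U(S)$ from the classical setting, where everyone receives recourse and nobody manipulates. Maximizing $U$ and minimizing $L$ are the same task.

**Main Results.**

- *The exact threshold* (Theorem 1). The best polynomial-time approximation ratio for the loss is $2-(1-p)^\Delta$, unless P = NP. With no bound on $\Delta$ it is $2$, for every $p>0$. The algorithm allows arbitrary classifiers and costs. The lower bound holds in the plane, with the type of costs used in the experiments of Chen et al.
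- *To give or not to give* (Theorem 2). It is NP-hard to decide whether any set of offers is better than none. This rules out every multiplicative guarantee for $U$, and it is the reason we measure the loss.
- *Subsidies when the system responds* (Theorems 3 and 4). For linear classifiers and norm costs, we identify the least subsidy that makes universal recourse optimal for all populations. In the univariate setting of Chen et al., we show that a subsidy can cut the optimal number of offers from at least $n-1$ to one.

## 2 RELATED WORKS

**Recourse.** The closest work is Chen et al. (2025), whose model we adopt. Their hardness proof reduces from Minimum $k$-Union. It fixes the number of offers, takes $p=1$ and specifies costs by a table. Our lower bounds need none of these features. Tsirtsis and Gomez-Rodriguez (2020) select a limited number of counterfactual explanations by submodular maximization, in a model where all feature changes are genuine. Olckers and Walsh (2023) and Fokkema et al. (2024) give other reasons why recourse may hurt the decision maker. We know of no earlier approximation ratio for the problem studied here.

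**Strategic Classification.** The agents' utilities follow Hardt et al. (2016), and imitation follows Barsotti et al. (2022). Ahmadi et al. (2022) choose acceptance criteria for agents who can both game and improve. Given a finite list of criteria, they maximize true positives efficiently when false positives are forbidden, and prove NP-hardness when some are allowed. Their criteria are open to all agents, whereas an offer here is personal and leaks at random. Blum et al. (2026) study the disclosure of role models and optimize a submodular proxy for a non-submodular objective. Our algorithm shares this general idea, with a different proxy that is minimized exactly.

**Subsidies.** Hu et al. (2019) show that subsidies can harm their recipients when the learner moves its threshold. Theorem 4 is in that spirit, but the classifier stays fixed. The condition in Theorem 3 is an analogue for norms of the comparison between improvement and gaming directions in Ahmadi et al. (2022).

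**Approximation Thresholds.** If $p=1$ and admitting a manipulator costs the system nothing, our problem is a case of minimum satisfiability. The connection of that problem with Vertex Cover and the factor $2$ is classical (Marathe and Ravi, 1996). Khot and Regev (2008) proved the optimal hardness of Vertex Cover under the Unique Games Conjecture, and a recent preprint proves it unconditionally (OpenAI, 2026). We use this result as a black box. To reach the exact constant for each $p$ and $\Delta$, we nest copies of a graph, much as in a lexicographic product, and embed the result in the plane.

## 3 PRELIMINARIES

A fixed classifier $f$ divides the feature space into accepted and rejected regions $\mathcal X_+$ and $\mathcal X_-$. Let $\eta(x)=\Pr[y=1\mid x]$. As in Theorem 1 of Chen et al. and its proof, we assume $\eta\ge1/2$ on $\mathcal X_+$ and $\eta\le1/2$ on $\mathcal X_-$. The rejected agents form $N=[n]$ and the accepted agents form $P$. Agent $i$ has features $x_i$, and different agents may have equal features.

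**Recourse.** Each $i\in N$ has a recourse action $z_i\in\mathcal X_+$ that minimizes $c_R(x_i,\cdot)$ over its feasible actions. Under a subsidy $\alpha\in[0,1]$, following it costs $(1-\alpha)c_R(x_i,z_i)$ and changes the agent's qualification to $\eta(z_i)$.

**Manipulation.** Reporting a public profile $z$ costs $c_M(x_i,z)$ and leaves the qualification at $\eta(x_i)$.

**Disclosure.** Put $z_j=x_j$ for $j\in P$. If the system makes offers to $S\subseteq N$, each $j\in S\cup P$ publishes $z_j$ independently with probability $p\in(0,1]$. We write $q=1-p$ and use $0^0=1$.

## 4 INTERACTION BETWEEN THE SYSTEM AND THE AGENTS

**Agents.** A rejected agent compares its own offer, if it has one, with the imitation of each public profile. It takes the cheapest option if that costs less than $1$, and otherwise does nothing. This is the best response in Equation (5) of Chen et al. We resolve ties in favor of recourse.

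Let $r_i=\min\{1,(1-\alpha)c_R(x_i,z_i)\}$, and call $i$ *eligible* if $r_i<1$. The profiles that $i$ can afford to imitate are of two kinds:

$$A_i=\{j\in N\cup P: c_M(x_i,z_j)<r_i\},\qquad B_i=\{j\in N\cup P: r_i\le c_M(x_i,z_j)<1\}.$$

A disclosure in $A_i$ makes $i$ manipulate regardless of any offer. A disclosure in $B_i$ matters only if $i$ has no offer. The probabilities of these two events are

$$a_i(S)=1-q^{|A_i\cap(S\cup P)|},\qquad b_i(S)=1-q^{|B_i\cap(S\cup P)|}.$$

**System.** The accepted agents contribute $u_0=\sum_{j\in P}(2\eta(x_j)-1)$. An eligible agent who takes recourse contributes $g_i=2\eta(z_i)-1\ge0$, and we set $g_i=0$ for ineligible agents. A manipulator contributes $-\ell_i$, where $\ell_i=1-2\eta(x_i)\ge0$. The utility $U(S)$ is the expected total.

**Definition 1 (Loss).** Let $\bar U=u_0+\sum_{i\in N}g_i$. The loss of $S$ is $L(S)=\bar U-U(S)$, and $L^*=\min_S L(S)$.

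**Definition 2 (Exposure).** The exposure of an instance is $\Delta=\max_i|A_i\cap N|$. We write $\theta=1-q^\Delta$.

**Lemma 1 (Form of the Loss).** *We have $L=\sum_{i\in N}L_i$, where*

$$L_i(S)=a_i(S)(g_i+\ell_i)+(1-a_i(S))D_i(S),\qquad D_i(S)=\mathbf 1[i\notin S]\,\big(g_i+\ell_i b_i(S)\big).$$

*Moreover, $0\le D_i(S)\le L_i(S)\le g_i+\ell_i$.*

An algorithm is given the sets $A_i,B_i$ and the rational numbers $p,u_0,g_i,\ell_i$. Our lower bounds use the following special instances.

**Definition 3 (Planar Instance).** Fix rationals $\alpha\in[0,1)$ and $\kappa$ with $\lambda:=(1-\alpha)\kappa/\sqrt2>1$. In a planar instance, features are points $x=(x^{(1)},x^{(2)})\in\mathbb R^2$, all actions are feasible, and

$$f(x)=\mathbf 1[x^{(1)}+x^{(2)}\ge0],\qquad \eta(x)=\tfrac12\big(1+x^{(1)}+x^{(2)}\big)\ \text{clipped to }[0,1],$$

$$c_R(x,z)=\kappa\|x-z\|_2,\qquad c_M(x,z)=\big\|\big(K(x^{(1)}-z^{(1)}),\ x^{(2)}-z^{(2)}\big)\big\|_2 .$$

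The population and the weight $K$ are the input.

Here $f$ is the Bayes classifier. A large $K$ means that the first feature is hard to fake.

## 5 SYSTEM UTILITY

**Theorem 1 (Exact Approximation Threshold).**

*(a) For any classifier, costs, subsidy and disclosure probability, a deterministic polynomial-time algorithm finds $S\subseteq N$ with*

$$L(S)\le\big(2-(1-p)^\Delta\big)L^*=(1+\theta)L^*.$$

*Equivalently, $U(S)\ge U^*-\theta(\bar U-U^*)$, where $U^*$ is the optimal utility.*

*(b) Fix a rational $p\in(0,1]$, an integer $\Delta\ge1$, any $\alpha,\kappa$ as in Definition 3, and $\varepsilon>0$. On planar instances of exposure $\Delta$, it is NP-hard to approximate $L^*$ within $2-(1-p)^\Delta-\varepsilon$.*

At the value $p=0.7$ used in the experiments of Chen et al., the threshold is $1.7$ for $\Delta=1$ and $1.91$ for $\Delta=2$.

The algorithm charges an agent separately for being lured by other offers and for having no offer. The resulting objective is submodular, so it can be minimized exactly. It overcharges only when both events occur, and this adds at most a $\theta$ fraction of the true loss.

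For the lower bound, we give each vertex of a graph an agent. Withholding from that agent costs $1$. An offer costs $\theta$ if an earlier neighbor also has one. In addition, every offer exposes a fresh copy of the whole graph, whose stakes are scaled by $1-\theta$. If all independent sets are small, both choices cost about $1=\theta+(1-\theta)$. If half the vertices are independent, the cost $Y$ per vertex satisfies $Y=\frac12+\frac12(1-\theta)Y$, so $Y=1/(1+\theta)$. Appendix B gives the proof.

The next result shows that no such ratio exists for the utility itself.

**Theorem 2 (Whether to Give at All).** *Fix a rational $p\in(0,1]$ and any $\alpha,\kappa$ as in Definition 3. Given a planar instance with $U(\emptyset)=0$, it is NP-hard to decide whether $U^*>0$. Hence, unless P = NP, no polynomial-time algorithm guarantees any positive fraction of $U^*$, even a fraction that depends on the input.*

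The submodularity proof of Chen et al. concerns a coverage function, which corresponds to the terms $a_i$. The full utility is not submodular. For example, take two agents with $g_1=g_2=0$, $\ell_1=1$, $B_1=\{2\}$ and $A_1=A_2=B_2=\emptyset$. Then

$$U(\{1\})+U(\{2\})=U(\emptyset)+U(\{1,2\})-p.$$

Two features are the fewest for which the lower bounds can hold.

**Proposition 1 (Univariate Thresholds).** *If all rejected agents have the same recourse action, an optimal set can be found in polynomial time. This covers univariate threshold classifiers with all actions feasible and recourse cost increasing in distance.*

## 6 LIMITING THE COST OF WITHHOLDING

A regulator may require a certain expected number of offers, equal offer rates across groups, or a minimum chance of an offer for each agent. All of these are linear constraints on the probabilities $\Pr[i\in S]$. They do not worsen the ratio.

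**Corollary 1 (Quotas and Parity).** *Let $Q\subseteq[0,1]^N$ be a nonempty polytope given by rational inequalities. Call a random set $S$ feasible if $(\Pr[i\in S])_{i\in N}\in Q$. In polynomial time one can find a feasible distribution on at most $n+1$ nested sets whose expected loss is at most $1+\theta$ times that of every feasible distribution.*

By Theorem 1(b), the ratio is optimal already for $Q=[0,1]^N$.

## 7 THE EFFECT OF SUBSIDIES ON A RESPONSIVE SYSTEM

Chen et al. (their Theorem 3) show that subsidies raise utility for a fixed revealed set, univariate features and costs that cross once. Part (a) below removes these conditions. Part (b) locates the subsidy at which the system never needs to withhold.

**Theorem 3 (Critical Subsidy).**

*(a) In every instance, $U(S)$ is nondecreasing in $\alpha$ for each $S$, and so is $U^*$. The ratio $1+\theta$ is nonincreasing in $\alpha$.*

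*(b) Let $f(x)=\mathbf 1[\omega\cdot x\ge t_0]$ on $\mathbb R^d$ with $\omega\ne0$, and let all actions be feasible. Let $c_R,c_M$ be induced by norms whose duals are $\|\cdot\|_R^*,\|\cdot\|_M^*$. Put*

$$\alpha^*=1-\frac{\|\omega\|_R^*}{\|\omega\|_M^*}.$$

*If $\alpha\ge\alpha^*$, then $L(N)=0$ for every population, so offering recourse to everyone is optimal. If $\alpha<\alpha^*$, then for every $n\ge2$ there are a population and a function $\eta$ such that $n-1$ agents are eligible with $g_i>0$, yet no optimal set contains any of them.*

In a planar instance, $1-\alpha^*=(1-\alpha)/(\lambda\sqrt{1+K^{-2}})$. We may take $\lambda$ arbitrarily close to $1$, and $K$ grows with the size of our hard instances. So the hardness persists arbitrarily close to $\alpha^*$, where the problem becomes trivial.

A system that benefits from a subsidy need not provide more recourse.

**Theorem 4 (Subsidies Can Suppress Recourse).** *For every $p\in(0,1)$ and $n\ge2$ there is a univariate threshold instance, with costs that increase in distance and cross once, such that:*

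- *at $\alpha=0$, at least $n-1$ agents receive and take recourse under every optimal set;*
- *at $\alpha=1/2$, the unique optimal set consists of one agent.*

Intuitively, one costly agent is almost sure to manipulate when there is no subsidy, so the system has nothing to protect. The subsidy makes it possible to keep that agent honest, but only if few offers circulate.

## 8 CONCLUSION

The loss of a system that withholds recourse can be approximated within $2-(1-p)^\Delta$ and, unless P = NP, within no smaller constant. Its utility has no multiplicative approximation. For linear classifiers and norm costs a large enough subsidy removes the difficulty, but in general subsidies need not increase provision.

Three variants remain open. Our hard instances use a polynomially large weight $K$, and bounded $K$ may allow better ratios. Corollary 1 enforces quotas in expectation, not in every realization. Finally, we do not treat agents who can carry out recommendations made to others.

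## References

- S. Ahmadi, H. Beyhaghi, A. Blum and K. Naggita. On classification of strategic agents who can both game and improve. *FORC*, 2022.
- F. Barsotti, R. G. Koçer and F. P. Santos. Transparency, detection and imitation in strategic classification. *IJCAI*, 2022.
- A. Blum, K. Naggita, M. R. Walter and J. Wang. Revealing positive and negative role models to help people make good decisions. arXiv:2603.02495, 2026.
- Y. Chen, A. Estornell, Y. Vorobeychik and Y. Liu. To give or not to give? The impacts of strategically withheld recourse. *AISTATS*, 2025. arXiv:2504.05891.
- H. Fokkema, D. Garreau and T. van Erven. The risks of recourse in binary classification. *AISTATS*, 2024.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
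- L. Hu, N. Immorlica and J. W. Vaughan. The disparate effects of strategic manipulation. *FAT\**, 2019.
- S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198(1), 2023.
- S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3), 2008.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.
- M. V. Marathe and S. S. Ravi. On approximation algorithms for the minimum satisfiability problem. *Information Processing Letters*, 58(1), 1996.
- M. Olckers and T. Walsh. Incentives to offer algorithmic recourse. arXiv:2301.12884, 2023.
- OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.
- S. Tsirtsis and M. Gomez-Rodriguez. Decisions, counterfactual explanations and strategic behavior. *NeurIPS*, 2020.
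- B. Ustun, A. Spangher and Y. Liu. Actionable recourse in linear classification. *FAT\**, 2019.

## A Proof for Section 4

**Proof of Lemma 1.** Let $L_i(S)$ be $g_i$ minus the expected contribution of agent $i$. If a member of $A_i$ discloses, then $i$ manipulates and the shortfall is $g_i+\ell_i$. Otherwise there are three cases.

- An eligible $i\in S$ takes recourse, with shortfall $0$.
- An eligible $i\notin S$ has shortfall $g_i$, plus $\ell_i$ if a member of $B_i$ discloses. Since $A_i\cap B_i=\emptyset$, this event has conditional probability $b_i(S)$.
- An ineligible $i$ has $g_i=0$ and $B_i=\emptyset$. It does nothing, with shortfall $0$.

In each case the conditional expected shortfall is $D_i(S)$, which gives the formula. The inequalities follow because $0\le D_i\le g_i+\ell_i$ and $L_i$ is a convex combination of $D_i$ and $g_i+\ell_i$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 1(a)

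Put $\pi_i=q^{|A_i\cap P|}$ and define

$$\hat L=\sum_{i\in N}\hat L_i,\qquad \hat L_i(S)=(g_i+\ell_i)a_i(S)+\pi_iD_i(S).$$

*The proxy is close to the loss.* Since $1-a_i(S)=\pi_iq^{|A_i\cap S|}$, Lemma 1 gives

$$0\le\hat L_i(S)-L_i(S)=\pi_i\big(1-q^{|A_i\cap S|}\big)D_i(S)\le\theta D_i(S)\le\theta L_i(S).$$

Summing over $i$,

$$L\le\hat L\le(1+\theta)L.\tag{1}$$

*The proxy is submodular.* The functions $a_i$ and $b_i$ are nondecreasing concave functions of $|A_i\cap S|$ and $|B_i\cap S|$, respectively. They are therefore monotone and submodular, and so is $\phi=g_i+\ell_ib_i\ge0$. We check that $D_i(S)=\mathbf 1[i\notin S]\phi(S)$ satisfies

$$D_i(S)+D_i(S')\ge D_i(S\cup S')+D_i(S\cap S').$$

If $i$ lies in neither set, this is the submodularity of $\phi$. If $i$ lies in both, all terms vanish. If $i\in S\setminus S'$, it reads $\phi(S')\ge\phi(S\cap S')$, which is monotonicity. The last case is symmetric. So $\hat L$ is a nonnegative combination of submodular functions.

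The values of $\hat L$ are rationals of polynomial length, computable in polynomial time. Such a submodular function can be minimized exactly in polynomial time (Grötschel et al., 1988). Let $S$ minimize $\hat L$ and let $S^*$ minimize $L$. By (1),

$$L(S)\le\hat L(S)\le\hat L(S^*)\le(1+\theta)L^*.\qquad∎$$

### B.2 Embedding a Network in the Plane

Both lower bounds use one construction. A *network* consists of nodes $1,\dots,M$ and integers $\Delta,T\ge1$. Put $s=1/(10\kappa(M+1))$. Each node $j$ has:

- a rational *weight* $w_j\in(0,s]$;
- a set of *rivals* $R_j\subseteq\{1,\dots,j-1\}$;
- a *source*, which is an earlier node, "public" or "none".

**Lemma 2 (Embedding).** *In time polynomial in the size of the network, $\Delta$ and $T$, one can build a planar instance with one agent for each node and the following further agents for each node $j$:*

1. *one* link *for each $i\in R_j$, whose $B$-set is $\{i\}$;*
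2. *$\Delta$* lures*, whose $B$-set is the set of links of $j$;*
3. *$T$* activators*, unless the source is "none". If the source is a node $i$, their $B$-set is $\{i\}$. If it is "public", they belong to $P$.*

*All agents except the public activators are rejected and eligible, with $g=0$. For node $j$, we have $\ell_j=w_j$, the set $A_j$ consists of its lures, and $B_j$ consists of its activators. Every other rejected agent, called a* relay*, has $\ell\ge s$ and an empty $A$-set. The exposure is $\Delta$, and $u_0=0$.*

**Proof.** Put $\xi=\frac1{10}\min_jw_j$ and $K=1/(2\xi)$. Write

$$Z(t)=(t,-t),\qquad X(c,h)=(c,-c-h).$$

Every rejected agent will lie at a point $X(c,h)$ with $10\xi\le h\le0.4/\kappa$. Its recourse action is the orthogonal projection $Z(c+h/2)$, at subsidized cost $\lambda h$. Since $1<\lambda<\kappa$, we have $h<\lambda h<0.4$. So the agent is eligible, with $r=\lambda h$, $g=0$ and $\ell=h$. Its cost of imitating $Z(t)$ is

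$$\sqrt{K^2(t-c)^2+(h-(t-c))^2}.$$

We use three cases of this formula.

- If $t=c$, the cost is $h<r$. The profile belongs to the agent's $A$-set.
- If $t=c+\xi$, the cost is $\sqrt{1/4+(h-\xi)^2}\in[1/2,1)$. The profile belongs to its $B$-set.
- If $|t-c|\ge2\xi$, the cost is at least $1$. The profile belongs to neither set.

Give node $j$ three *sites* on the real line:

$$F_j=2js,\qquad E_j=(2j+1)s,\qquad O_j=E_j+w_j/2.$$

Any two sites are at least $5\xi$ apart. Place node $j$ at $X(E_j,w_j)$, so that its recourse action is $Z(O_j)$. A *relay from $e$ to $t$* is an agent at $X(e-\xi,\,2(t-e+\xi))$, whose recourse action is $Z(t)$. Place the other agents of node $j$ as follows.

- The link for $i\in R_j$ is a relay from $O_i$ to $F_j$.
- Each lure is a relay from $F_j$ to $E_j$.
- If the source is a node $i$, each activator is a relay from $O_i$ to $E_j+\xi$.
- If the source is public, each activator is an accepted agent at $Z(E_j+\xi)$, where $\eta=1/2$.

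Every relay has $t-e\ge s/2$, $e-\xi\ge0$ and $t\le(2M+2)s$. Hence $s\le h\le4(M+1)s=0.4/\kappa$. For nodes, $10\xi\le h=w_j\le s$. So all values of $h$ are in the required range.

Each value $c$ that occurs is a site or lies $\xi$ below one. Each value $t$ is a site or lies $\xi$ above one. Values attached to different sites therefore differ by at least $3\xi$ and do not interact. At a single site, the interactions are these.

| Site | Agents, with their value $c$ | Profiles, with their value $t$ |
|---|---|---|
| $F_j$ | lures of $j$, at $F_j-\xi$ | links of $j$, at $F_j$ |
| $E_j$ | node $j$, at $E_j$ | lures of $j$, at $E_j$; activators of $j$, at $E_j+\xi$ |
| $O_j$ | relays from $O_j$, at $O_j-\xi$ | node $j$, at $O_j$ |

The three cases above give exactly the claimed sets. ∎

Call $S$ *closed* if it contains every relay whose $B$-set meets $S$. Call node $j$ *active* if its source is public or lies in $S$, and *contested* if $R_j\cap S\ne\emptyset$.

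**Lemma 3 (Losses in the Network).** *Let $\gamma=ps$ and $\theta=1-q^\Delta$.*

*(i) If $S$ is not closed, then $L(S)\ge\gamma$.*

*(ii) Let $S$ be closed. An active node $j\notin S$ has $L_j(S)\ge(1-q^T)w_j$. A contested node $j$ has $L_j(S)\ge\theta w_j$.*

*(iii) For each set $V$ of nodes there is a set $S$ whose nodes are exactly $V$, such that all relays have zero loss and every node has $L_j(S)\le w_j$. In addition, $L_j(S)=0$ if $j$ is uncontested and either lies in $V$ or is inactive.*

**Proof.** (i) Some relay $i\notin S$ has $b_i(S)\ge p$, so $L_i(S)\ge D_i(S)\ge ps$.

(ii) If $j$ is active, all its activators lie in $S\cup P$. If also $j\notin S$, then $L_j\ge D_j=(1-q^T)w_j$. If $j$ is contested, one of its links lies in $S$, and hence all its lures do. Then $a_j=\theta$ and $L_j\ge\theta w_j$.

(iii) Add to $V$ the links and rejected activators whose $B$-sets meet $V$. Then add the lures whose $B$-sets contain an added link. The resulting set is closed, so every relay has $a=D=0$. Lemma 1 gives $L_j\le w_j$. An uncontested node has no lure in $S$, so $a_j=0$. A node in $V$ has $D_j=0$. So does an inactive node, since none of its activators lies in $S\cup P$. ∎

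### B.3 Proof of Theorem 1(b)

We use the following result, restated in terms of independent sets.

**Gap Theorem** (OpenAI, 2026, "Explicit cover gap"; under the Unique Games Conjecture, Khot and Regev, 2008). *For every fixed $\delta\in(0,1/4)$, it is NP-hard to distinguish $m$-vertex graphs that have an independent set of size at least $(1/2-\delta)m$ from those in which every independent set has size at most $\delta m$.*

Fix $\delta$, an integer $T\ge1$ with $q^T\le\delta$, and a depth $H\ge1$. If $\theta=1$, take $H=1$.

Given a graph on $[m]$, form a network whose nodes are the nonempty words over $[m]$ of length at most $H$. Order them by length and then lexicographically. Consider a word $\tau v$ of length $k$, with last letter $v$.

- Its source is $\tau$, or "public" if $\tau$ is empty.
- Its rivals are the words $\tau u$ with $u<v$ and $u$ adjacent to $v$.
- Its weight is $\gamma(1-\theta)^{k-1}m^{-k}$, which lies in $(0,s]$.

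Apply Lemma 2. Since $H$, $T$ and $\Delta$ are constants, the construction takes polynomial time.

**Completeness.** Suppose that $I$ is an independent set of size $\beta m$. Apply Lemma 3(iii) to the set $V$ of nodes all of whose letters lie in $I$.

Nodes in $V$ are uncontested, because $I$ is independent. A node $\tau v$ with $\tau$ nonempty and outside $V$ is inactive and uncontested. Both kinds have zero loss. The remaining nodes have every letter but the last in $I$, and there are $(\beta m)^{k-1}(1-\beta)m$ of them of length $k$. Thus

$$L^*\le\gamma(1-\beta)\sum_{k=1}^H\big((1-\theta)\beta\big)^{k-1}\le\gamma\,\frac{1-\beta}{1-(1-\theta)\beta}.\tag{2}$$

The right side is decreasing in $\beta$. For $\beta\ge1/2-\delta$ it is at most $\gamma(1+2\delta)/(1+\theta)$.

**Soundness.** Suppose that every independent set has size at most $\delta m$. We show that

$$L^*\ge\gamma\big(1-(1-\theta)^H-2H\delta\big).\tag{3}$$

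By Lemma 3(i), it suffices to consider a closed set $S$. For a word $\tau$ of length $k<H$, let $C(\tau)$ be the total loss of the nodes that strictly extend $\tau$, divided by $\gamma(1-\theta)^km^{-k}$. For words of length $H$, put $C(\tau)=0$. Then for $k<H$,

$$C(\tau)=\frac1m\sum_{v\in[m]}\left[\frac{L_{\tau v}(S)}{w_{\tau v}}+(1-\theta)C(\tau v)\right].\tag{4}$$

Put $\nu_j=1-(1-\theta)^j$, so that $\nu_0=0$ and $\nu_j=\theta+(1-\theta)\nu_{j-1}$.

*Claim.* If $\tau$ has length $H-j$ and is empty or lies in $S$, then $C(\tau)\ge\nu_j-2j\delta$.

We use induction on $j$. The case $j=0$ is immediate. For $j\ge1$, all nodes $\tau v$ are active. Let

$$I=\{v:\tau v\in S\text{ and }\tau v\text{ is uncontested}\}.$$

If $u<v$ were adjacent members of $I$, then $\tau v$ would be contested. So $I$ is independent and $|I|\le\delta m$. For $v\notin I$ there are two cases.

- If $\tau v\notin S$, the bracket in (4) is at least $1-\delta$, by Lemma 3(ii).
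- If $\tau v\in S$, it is contested. By Lemma 3(ii) and induction, the bracket is at least $\theta+(1-\theta)(\nu_{j-1}-2(j-1)\delta)\ge\nu_j-2(j-1)\delta$.

In both cases the bracket is at least $\nu_j-(2j-1)\delta$. All brackets are nonnegative and $\nu_j\le1$, so

$$C(\tau)\ge(1-\delta)\max\{0,\ \nu_j-(2j-1)\delta\}\ge\nu_j-2j\delta.$$

This proves the claim. Applying it to the empty word gives (3).

**The gap.** The bounds in the two cases have ratio

$$(1+\theta)\,\frac{1-(1-\theta)^H-2H\delta}{1+2\delta}.$$

Since $\theta>0$, we can choose first $H$ and then $\delta$ so that this exceeds $1+\theta-\varepsilon$. When $\theta=1$, the choice $H=1$ suffices. An approximation within $1+\theta-\varepsilon$ would then distinguish the two cases of the Gap Theorem. ∎

**Remarks.** The Gap Theorem is the only place where we rely on a preprint. Khot et al. (2023) completed the proof of the same statement with $1-1/\sqrt2$ in place of $1/2$, for all small $\delta$. With that result alone, (2) and (3) give NP-hardness below $1+(\sqrt2-1)\theta$.

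The gains $g_i$ vanish in planar instances because recourse ends on the Bayes boundary. The gap does not depend on this. Raising every $g_i$ to $\zeta$ changes each $L(S)$ by at most $n\zeta$, which is negligible for a small enough inverse polynomial $\zeta>0$.

### B.4 Proof of Theorem 2

We reduce from Independent Set. Take a graph on $[m]$ and a target $k\in[m]$. Form a network with $M=m+1$ nodes, and put $w=\gamma/m$.

- Each node $v\le m$ has weight $w$ and a public source. Its rivals are its earlier neighbors.
- Node $m+1$ has weight $(k-\frac12)w$ and source "none". Its rivals are all of $[m]$.

Choose $\Delta=T=O(\log 2m)$ with $q^T<1/(2m)$. Then $\theta=1-q^T>1-1/(2m)$, and in the instance of Lemma 2 we have $L(\emptyset)=\theta mw$.

If $V$ is an independent set of size $k$, Lemma 3(iii) gives a set $S$ with

$$L(S)\le(m-k)w+(k-\tfrac12)w=(m-\tfrac12)w<L(\emptyset).$$

Suppose instead that there is no independent set of size $k$. We show that $L(S)\ge L(\emptyset)$ for every $S$.

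- If $S$ is not closed, then $L(S)\ge\gamma=mw\ge L(\emptyset)$.
- If $S$ is closed and misses $[m]$, each node of $[m]$ has loss at least $\theta w$, by Lemma 3(ii).
- If $S$ is closed and meets $[m]$, node $m+1$ is contested. The uncontested nodes of $S\cap[m]$ are independent, so there are at most $k-1$ of them. Every other node of $[m]$ has loss at least $\theta w$. Hence $L(S)\ge\theta w\big((m-k+1)+(k-\frac12)\big)>L(\emptyset)$.

Finally, add one accepted agent at $(2,\ \theta mw-2)$. Every rejected agent has first coordinate below $1$, and $K\ge1$, so nobody can afford to imitate the new agent. Thus $L$ is unchanged. Since $0<\theta mw\le1$, we now have $\bar U=u_0=\theta mw$, and so $U(S)=L(\emptyset)-L(S)$.

Therefore $U(\emptyset)=0$, and $U^*>0$ exactly when the graph has an independent set of size $k$. Since $U(S)$ is computable in polynomial time, any algorithm that attains a positive fraction of $U^*$ decides this question. ∎

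### B.5 Proof of Proposition 1

Each of $A_i\cap N$ and $B_i\cap N$ is either empty or all of $N$. So $a_i$ and $b_i$ depend only on $k=|S|$. For fixed $k$, Lemma 1 writes $L(S)$ as a constant minus

$$\sum_{i\in S}(1-a_i)(g_i+\ell_ib_i).$$

The best set of size $k$ consists of the $k$ agents with the largest terms. Trying $k=0,\dots,n$ gives an optimal set. ∎

## C Proof for Section 6

**Proof of Corollary 1.** For $\mu\in[0,1]^N$, let $S_t(\mu)=\{i:\mu_i\ge t\}$ with $t$ uniform on $(0,1]$. This random set has marginals $\mu$ and takes at most $n+1$ nested values. The function $\Phi(\mu)=\mathbb E\,\hat L(S_t(\mu))$ is the Lovász extension of $\hat L$.

Because $\hat L$ is submodular, $\Phi$ is the maximum of finitely many affine functions, one for each ordering of $N$. Their coefficients are $\hat L(\emptyset)$ and differences of values of $\hat L$, and sorting $\mu$ identifies one that attains the maximum (Lovász, 1983). The ellipsoid method therefore finds an exact minimizer $\hat\mu$ of $\Phi$ over $Q$ in polynomial time (Grötschel et al., 1988).

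Let $S'$ be any feasible random set, with marginals $\mu'$. The function $\Phi$ is convex and agrees with $\hat L$ on indicator vectors, so Jensen's inequality gives $\Phi(\mu')\le\mathbb E\,\hat L(S')$. By (1),

$$\mathbb E\,L(S_t(\hat\mu))\le\Phi(\hat\mu)\le\Phi(\mu')\le\mathbb E\,\hat L(S')\le(1+\theta)\,\mathbb E\,L(S').\qquad∎$$

## D Proofs for Section 7

### D.1 Proof of Theorem 3

(a) Fix $S$ and the set of public profiles, whose distribution does not depend on $\alpha$. Raising $\alpha$ lowers the price of recourse and leaves the other options unchanged. So each agent either keeps its action or switches to recourse. A switch changes its contribution from $0$ or $-\ell_i$ to $2\eta(z_i)-1\ge0$. Taking expectations proves the claim for $U(S)$, and maximizing over $S$ proves it for $U^*$. Each $r_i$ is nonincreasing in $\alpha$, so the sets $A_i$ can only shrink, and $\theta$ is nonincreasing.

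(b) Consider an agent with deficit $h=t_0-\omega\cdot x>0$. Its distance to $\mathcal X_+$ is $h/\|\omega\|_R^*$ in the recourse norm and $h/\|\omega\|_M^*$ in the manipulation norm.

If $\alpha\ge\alpha^*$, then for all $z\in\mathcal X_+$,

$$r_i\le\frac{(1-\alpha)h}{\|\omega\|_R^*}\le\frac h{\|\omega\|_M^*}\le c_M(x_i,z).$$

Hence every $A_i$ is empty, and Lemma 1 gives $L(N)=0$.

If $\alpha<\alpha^*$, we can choose $h$ with $\|\omega\|_R^*/(1-\alpha)\le h<\|\omega\|_M^*$. Put agents $1,\dots,n-1$ at one rejected point, close enough to the boundary to be eligible. Let $z$ be their common recourse action, which lies on the boundary. Let $e$ be a unit vector of the manipulation norm with $\omega\cdot e=\|\omega\|_M^*$, and put agent $n$ at $z-he/\|\omega\|_M^*$. This agent has deficit $h$. It is therefore ineligible, but it can imitate $z$ at a cost below $1$.

Take $P=\emptyset$. Let $\eta=0$ on $\mathcal X_-$ and $\eta=(1+g)/2$ on $\mathcal X_+$, where $0<g<p/n$. Then $U(\emptyset)=0$. If $S$ meets $[n-1]$, agent $n$ manipulates with probability at least $p$, so $U(S)\le(n-1)g-p<0$. ∎

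### D.2 Proof of Theorem 4

Let $f(x)=\mathbf 1[x\ge0]$, and for $z\ne x$ let

$$c_M(x,z)=|x-z|,\qquad c_R(x,z)=\tfrac12+\tfrac14|x-z|.$$

Choose $0<g<pq/n$ and an integer $T\ge2$ with $2q^T<g$. Let $\eta=0$ on $\mathcal X_-$ and $\eta=(1+g)/2$ on $\mathcal X_+$. Put agents $1,\dots,n-1$ at $-1$, agent $n$ at $-1/5$, and $T$ accepted agents at $1/4$. Every recourse action is $0$.

Each agent $i<n$ is eligible and can afford no imitation. So it takes recourse whenever offered, and $L_i(S)=g\,\mathbf 1[i\notin S]$. Agent $n$ pays $0.55(1-\alpha)$ for recourse, $0.2$ to imitate an offer, and $0.45$ to imitate an accepted agent.

At $\alpha=0$ we have $A_n=N\cup P$, so

$$(1+g)(1-q^T)\le L_n(S)\le1+g\quad\text{for all }S.$$

Adding a missing agent $i<n$ saves $g$ and raises $L_n$ by at most $2q^T<g$. Hence every optimal set contains $[n-1]$.

At $\alpha=1/2$ we have $A_n=N$ and $B_n=P$. Then

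$$L(\{n\})=(1+g)p+(n-1)g\le p+ng<p+pq=1-q^2.$$

If $n\notin S$, then $L(S)\ge D_n(S)\ge1-q^T\ge1-q^2$. If $|S|\ge2$, then $L(S)\ge a_n(S)\ge1-q^2$. So $\{n\}$ is the unique optimal set. ∎
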